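# Asymptotically Optimal Adaptive k-Space Sampling for Blind Compressed Sensing with a Union of Sparsifying Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind compressed sensing estimates an image and its sparse model from the same undersampled data. We determine, up to $o(p)$, how many k-space samples this takes for a $p$-pixel image whose overlapping patches are sparse in an unknown union of unitary transforms. The patch size and the number of transforms are fixed, while the transforms, the clustering and the supports are arbitrary. They define a subspace of unknown dimension $d$, from which the image is drawn according to a sub-Gaussian law with bounded density. For every $\varepsilon>0$, we give a blind procedure that selects at most $d+\varepsilon p$ frequencies in a bounded number of adaptive batches and attains squared error $\varepsilon$ per pixel. It succeeds with probability tending to one and tolerates a small constant noise level. For Gaussian amplitudes, this accuracy in mean square requires $d-\varepsilon p$ measurements on average, even when the subspace is known. Adaptivity cannot be dropped, since a mask fixed in advance can require nearly $2d$ samples. The results concern the number of samples only: the procedure uses exhaustive search.

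## I. Introduction

The duration of a magnetic resonance imaging (MRI) scan grows with the number of Fourier coefficients, or k-space samples, that it collects. Sparse models reduce this number, and models learned from the scan itself reduce it further in experiments. This paper identifies the limit of that reduction for the union of transforms model. We first recall what is known for fixed and for learned models, and then describe the results.

### A. Compressed Sensing

Sparse images can be recovered from random Fourier samples [2]. The standard guarantees, including those for variable density sampling [3], [4], assume a known model. They exceed the number of degrees of freedom by factors involving logarithms and coherence.

These factors disappear for suitable random signals and other measurements. For i.i.d. discrete-continuous signals, Gaussian matrices allow stable recovery from asymptotically one measurement per degree of freedom [5]. Spatially coupled matrices do so with an efficient decoder [6]. Neither ensemble consists of k-space samples.

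### B. Blind Compressed Sensing

In blind compressed sensing (BCS), the sparse model is also unknown. Gleichman and Eldar [8] showed that uniqueness then requires additional structure.

Ravishankar and Bresler [1] proposed a model in which every overlapping patch is sparse in one of $K$ unknown unitary transforms. Their algorithm learns the transforms and clusters the patches during reconstruction, and it performs well on MRI data. Its accumulation points are proved to be partial minimizers of the objective. That analysis does not say whether the samples determine the image, or how many extra samples are needed because the model is unknown.

### C. Contributions

We show that asymptotically no extra samples are needed, provided that the amplitudes are random and that later batches of samples may depend on earlier ones.

The transforms, clustering and supports define a subspace $V$ of dimension $d$. For fixed patch size and $K$, and for sub-Gaussian amplitudes with bounded density, $d+\varepsilon p$ samples suffice to recover both the image and $V$ to accuracy $\varepsilon$ per pixel (Theorem 1). The procedure is told neither $V$ nor $d$. No incoherence or genericity is assumed of the transforms, and no randomness or stationarity is assumed of the clustering and supports. The sample count is optimal (Theorem 2), and nonadaptive sampling cannot attain it in general (Theorem 3).

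The difficulty is that almost no sample may be redundant, although redundancy depends on the unknown $V$. There are exponentially many clusterings, so learning by trial and error could waste a constant fraction of k-space. Our main tool is a structural fact about patch models (Proposition 1). For the masks we use, the set of frequencies that are still informative is close to one of only *polynomially* many sets, whatever the clustering. A small random probe can therefore locate this set before $V$ has been identified.

### D. Relation to Recent Works

Jalali and Poor [9] gave a universal decoder that operates above the information dimension of a stationary, $\psi^*$-mixing source, using Gaussian measurements. Javanmard and Montanari [7] sought the optimal rate with physically realizable sampling. They gave numerical evidence for Gabor measurements and a known i.i.d. prior. Feng and Bresler [10] introduced spectrum-blind sampling, in which the support is unknown but the basis is known. We know of no earlier result attaining the optimal rate from Fourier samples with unknown transforms and an arbitrary clustering.

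Several of our tools have precedents. Log-determinant criteria are standard in sequential design, including k-space design [11], [12]. Adding elements in random batches subject to a threshold is a technique from submodular maximization [13]. Lemma 2 is a volume argument in the spirit of [5]. Lemma 3 is related to the asymptotic freeness of Fourier masks [14], [15]. We combine it with the decomposition of a function into structured and Fourier-uniform parts [16].

### E. Organization

Section II formulates the problem, Section III gives the algorithm, and Section IV states its guarantees. Section V concludes. All proofs are in the appendices.

## II. Blind Compressed Sensing Problem Formulation

### A. Union of Transforms Model

Images are complex arrays on $\mathbb Z_N^2$, and $p=N^2$. For each pixel $j$, the operator $P_j$ extracts the $\ell\times\ell$ patch at $j$, with wrap-around. Put $n=\ell^2$. Let $W_1,\dots,W_K$ be unitary $n\times n$ matrices. Give each patch a cluster index $k_j$ and a support $I_j\subseteq\{1,\dots,n\}$. These data define
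$$V=\{x\in\mathbb C^p:\ \operatorname{supp}(W_{k_j}P_jx)\subseteq I_j\ \text{ for all }j\}.\tag{1}$$
We call $V$ an *$(\ell,K)$-model*. Its dimension is $d$, and its orthogonal projector is $\Pi$.

For example, the images that are constant on each region of an arbitrary partition into connected regions form a $(2,4)$-model. Here $d$ is the number of regions, whatever the length of their boundaries.

A random image $x\in V$ is *$c$-regular* if its density on $V$ is at most $e^{cp}$ and
$$\mathbb E\exp(\operatorname{Re}v^Hx)\le\exp(c\|v\|^2)\qquad\text{for all }v\in\mathbb C^p.$$
The standard complex Gaussian law on $V$ is $1$-regular. A regular image has expected energy $O(d)$, so our results are informative when $d$ is proportional to $p$.

### B. Adaptive Sampling

Let $F$ be the unitary 2D DFT. For a set $S$ of frequencies, $F_S$ consists of the corresponding rows, and $D_S=F_S^HF_S$. Sampling a frequency reveals one entry of
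$$y=Fx+e,\qquad \|e\|^2\le\sigma^2p .$$
The error $e$ may depend on $x$, so it covers both noise and small departures from (1). Samples are taken in batches, each of which may depend on earlier samples and on internal randomness. A procedure is *blind* if it depends only on $N,\ell,K,c$ and the target accuracy.

## III. Algorithm and Properties

### A. Algorithm

For $G\succeq0$ and $0<\lambda<1$, put $\Lambda=\log(1+1/\lambda)$ and
$$\Psi_S^\lambda(G)=\Lambda^{-1}\log\det\big(I+\lambda^{-1}F_SGF_S^H\big).$$
For a projector $G$, this is a smoothed count of the degrees of freedom of its range that are visible on $S$. We omit $\lambda$ when it is clear.

The *$R$-tiling* consists of a regular grid of $\lfloor N/R\rfloor^2$ disjoint $R\times R$ tiles, with each leftover pixel forming its own tile. Below, $J$ denotes the coordinate projector onto a union of tiles, and $G\vee J$ projects onto the sum of the two ranges.

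*1) Model Fitting Step:* Let $\mathcal P_R$ be the set of orthogonal projectors that are block diagonal on the $R$-tiling, equal the identity on leftover pixels, and have at most $(K2^n)^{R^2}$ different blocks on the full tiles. Each describes a union of transforms model for larger, nonoverlapping patches. Given the samples on $S$, we solve
$$(\mathrm P)\qquad\min_{\Theta\in\mathcal P_R,\ z=\Theta z}\ \Psi^\lambda_S(\Theta)\quad\text{s.t.}\quad\|F_Sz-y_S\|^2\le\lambda p,\quad\|z\|^2\le16cp .$$
Any minimizer may be used. If (P) is infeasible, we set $\Theta=I$. The objective replaces the $\ell_0$ count of [1].

*2) Sampling Step:* Attach to every frequency $\xi$ a sequence of independent fair bits. The *$M$-tag* of $\xi$ consists of its first $M$ bits and the dyadic square of side $2^{-M}$ containing $\xi/N\in[0,1)^2$. A *rule of size $M$* is a function
$$\xi\mapsto\varphi\big(\mathrm{tag}(\xi+\beta_1),\dots,\mathrm{tag}(\xi+\beta_M)\big),\qquad\beta_i\in\mathbb Z_N^2 .$$
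Its *description* is $(\varphi,\beta_1,\dots,\beta_M)$. We identify $\{0,1\}$-valued rules with sets. For fixed $M$, these have $O(p^M)$ descriptions. Sums, products and translates of rules of bounded size again have bounded size.

The step takes an acquired set $S_0$, which is a rule of bounded size, a projector $J$, and parameters $(\alpha,R,\lambda)$. Here $\alpha\le1/8$ is a power of two. It runs $T=\alpha^{-3}$ rounds.

In round $t=0,\dots,T-1$, let $M_t$ be a predetermined bound on the size of the rule $S_t$. Let $M_t'\ge M_t$ be the constant of Proposition 1 below, with $M=M_t$ and $\gamma=\alpha^3$. Using bits in positions beyond $M_t'$, form sets $Q_t$ and $B_t$ that contain each frequency independently with probabilities $\alpha^4$ and $\alpha$, respectively. Then do the following.

- Acquire the probe $Q_t$, and obtain $\Theta$ by solving (P) on $S_t\cup Q_t$.
- Among all sets $U$ given by rules of size $M_t'$, choose $U_t$ to maximize
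$$\Psi_{S_t\cup(U\cap Q_t)}(\Theta\vee J)-(1-\alpha)|U\cap Q_t|.\tag{2}$$
- Acquire $U_t\cap B_t$, and set $S_{t+1}=S_t\cup Q_t\cup(U_t\cap B_t)$.

The output $S_T$ is again a rule of bounded size.

*3) Image Update Step:* Let $\mathcal E_r$ keep the diagonal blocks of a matrix on the $r$-tiling and set all other entries to zero. With $H=\mathcal E_r(\Theta)$, compute
$$\hat x=HF_S^H(\lambda I+F_SHF_S^H)^{-1}y_S .\tag{3}$$
The truncation $\mathcal E_r$ prevents a few wrongly fitted directions from causing a large error.

> **Algorithm A**
> 1. Run the sampling step with $S_0=\emptyset$, $J=0$ and $(\alpha_1,R_1,\lambda_1)$. Call the result $S'$.
> 2. Give each tile of the $R_2$-tiling one of $1/\alpha_1$ colors, uniformly and independently. Let $J_i$ project onto the tiles of color $i$.
> 3. Run the sampling step with $S_0=S'$, $J=J_1$ and $(\alpha_2,R_2,\lambda_2)$. Call the result $S$.
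> 4. Solve (P) on $S$ with $(R_2,\lambda_3)$ to obtain $\Theta$.
> 5. Compute $\hat x$ by (3) with $(r,\lambda_1)$.

The first pass collects almost all the samples. The second adds a few more, so that the model can be identified. The parameters are chosen in Appendix E and do not depend on $N$.

### B. Computational Costs

For fixed parameters, (2) and (3) cost polynomially many operations in $p$. Problem (P) involves a search over exponentially many assignments of blocks to tiles. The constants $M_t'$ come from a compactness argument, and we give no numerical bounds on them or on the required image size.

## IV. Recovery Properties

### A. Notations

We write *w.h.p.* for "with probability tending to one as $N\to\infty$, uniformly over the models and amplitude laws considered." All other parameters stay fixed. For a projector $G$, define
$$C^\lambda_S(G)=\lambda G(\lambda I+GD_SG)^{-1},\qquad g_S(\xi)=\Psi_{S\cup\{\xi\}}(G)-\Psi_S(G).$$
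The first is the posterior covariance of a standard Gaussian vector in the range of $G$, observed on $S$ with noise variance $\lambda$. The second measures the new information at $\xi$.

### B. Main Results

**Theorem 1.** *Fix $\ell,K,c$ and $\varepsilon>0$. There are $\sigma>0$ and parameters for Algorithm A, depending only on these four numbers, with the following property. Let $V$ be any $(\ell,K)$-model, and let $x\in V$ be $c$-regular. Then w.h.p., for every $e$ with $\|e\|^2\le\sigma^2p$,*
$$|S|\le d+\varepsilon p,\qquad\|\hat x-x\|^2\le\varepsilon p,\qquad\|\Theta-\Pi\|_F^2\le\varepsilon p .$$
*The number of batches does not depend on $N$.*

**Corollary 1.** *For noiseless samples, there is a single adaptive procedure, depending only on $N$, that w.h.p. takes $d+o(p)$ samples and achieves $\|\hat x-x\|^2=o(p)$. This holds for $c$-regular images in $(\ell,K)$-models, for every fixed $\ell,K,c$.*

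Theorem 1 recovers the subspace $V$. The individual transforms and cluster indices are in general not determined by $V$. The next result shows that knowing $V$ would not reduce the sample count.

**Theorem 2.** *Let $x$ be standard Gaussian on $V$. Any procedure that knows $V$ and takes $m$ adaptive noiseless linear measurements, where $m$ may be random, satisfies $\mathbb E\|\hat x-x\|^2\ge d-\mathbb Em$.*

Adaptivity is needed even when the only transform is the identity.

**Theorem 3.** *Let $q$ be a prime dividing $N$. For every nonadaptive random mask $S$, there is a $(1,1)$-model with $d=p/q$ on which every decoder satisfies, for standard Gaussian $x$,*
$$\mathbb E\|\hat x-x\|^2\ge\frac1{q+1}\Big(\frac p{q^2}-\frac{\mathbb E|S|}{2q-1}\Big).$$
*For fixed $q$, error $o(p)$ on all such models thus requires $\mathbb E|S|\ge(2-1/q)d-o(p)$.*

Theorem 1 rests on the following fact. It explains why the search in (2) can be limited to polynomially many sets.

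**Proposition 1.** *Fix $R,M,\lambda$ and $\gamma>0$. There is $M'$ with the following property. Let $G$ be any deterministic projector that is block diagonal on the $R$-tiling. Then w.h.p., for every set $S$ given by a rule of size $M$, some real-valued rule $g'$ of size $M'$ satisfies $\sum_\xi|g_S(\xi)-g'(\xi)|\le\gamma p$.*

## V. Conclusions

For regular random amplitudes, an unknown union of transforms model can be sampled in k-space at the same asymptotic rate as a known subspace. This holds for every clustering and every choice of supports, and it requires some adaptivity. It remains open whether the rate can be attained in polynomial time, or when whole k-space lines must be acquired. We have also not analyzed the block coordinate descent algorithm of [1].

## Appendix A: Preliminaries

**Lemma 1.** *Let $\Pi_R$ project onto the images satisfying those constraints in (1) whose patch lies inside a full tile of the $R$-tiling. Then $\Pi_R\in\mathcal P_R$ and $\Pi\preceq\Pi_R$. For large $N$, $\operatorname{rank}(\Pi_R-\Pi)\le5\ell p/R$.*

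*Proof.* Each block is determined by at most $R^2$ pairs $(k_j,I_j)$, and dropping constraints enlarges the subspace. An image in the range of $\Pi_R$ lies in $V$ if it vanishes on the leftover pixels and on the outer $\ell$ layers of every tile. These are at most $2RN+4\ell p/R$ conditions. ∎

For $H\succeq0$, put $L_S(H)=F_S^H(\lambda I+F_SHF_S^H)^{-1}F_S$. Then $0\preceq L_S(H)\preceq I/\lambda$, and $L_S(H)$ decreases with $H$. It increases with $S$, because
$$v^HL_S(H)v=\min_w\big\{\|w\|^2+\lambda^{-1}\|F_S(v-H^{1/2}w)\|^2\big\}.\tag{4}$$
It follows that
$$\Delta_S(G\,|\,H):=\Psi_S(G+H)-\Psi_S(H)=\Lambda^{-1}\log\det\big(I+G^{1/2}L_S(H)G^{1/2}\big)\tag{5}$$
is nonnegative, increases with $S$, and decreases with $H$. For a projector $G$, it is at most $\operatorname{rank}G$.

For a projector $G$, let $v_S(\xi)=(FC_S(G)F^H)_{\xi\xi}\in[0,1]$. The matrix determinant lemma gives
$$g_S(\xi)=\mathbf 1_{\{\xi\notin S\}}\,\Lambda^{-1}\log\big(1+v_S(\xi)/\lambda\big).\tag{6}$$
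Also $v_S(\xi)\le\lambda$ for $\xi\in S$. Adding one frequency to $S$ subtracts from $C_S(G)$ a positive semidefinite contraction of rank at most one. Hence $g_S$ decreases with $S$, and each addition changes it by $O(1)$ in $\ell_1$ norm.

We use two tail bounds. The first is McDiarmid's inequality [18]. If a function of $O(p)$ independent variables changes by $O(1)$ when one variable changes, it lies within $p^{2/3}$ of its mean except with probability $e^{-\Omega(p^{1/3})}$. This therefore holds w.h.p. for polynomially many such functions at once.

The second is the following bound for $c$-regular $x$ and a fixed matrix $A$ (cf. [17]):
$$\mathbb P\big\{\|Ax\|^2>8c(\|A\|_F^2+t\|A\|^2)\big\}\le e^{-t}.\tag{7}$$
To prove it, take a standard complex Gaussian vector $w$ and $s=1/(8c\|A\|^2)$. Then
$$\mathbb Ee^{s\|Ax\|^2}=\mathbb Ee^{2\sqrt s\operatorname{Re}w^HAx}\le\mathbb Ee^{4cs\|A^Hw\|^2}\le e^{8cs\|A\|_F^2},$$
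and Markov's inequality applies. In particular, $\|x\|^2\le16cp$ w.h.p.

## Appendix B: The Model Fitting Step

**Lemma 2.** *Let $\kappa=\alpha^7$ and $R\ge10\ell/\kappa$. Let $\lambda$ be sufficiently small in terms of $\alpha,\ell,K,c$. Then w.h.p., for every $S$ and every $e$ with $\|e\|^2\le\lambda p$, the fitted projector satisfies*
$$\Psi_S(\Pi_R+\Theta)\le\Psi_S(\Theta)+\kappa p\le\Psi_S(\Pi_R)+\kappa p.\tag{8}$$
*Moreover, for every $\tilde S\subseteq S$ and every $J$,*
$$|\Psi_{\tilde S}(\Theta\vee J)-\Psi_{\tilde S}(\Pi_R\vee J)|\le\kappa p.\tag{9}$$

*Proof.* The constants $c_1,\dots,c_4$ below depend only on $\ell,K,c$. Assume $\|x\|^2\le16cp$. Then $(\Pi_R,x)$ is feasible in (P), so $\Psi_S(\Theta)\le\Psi_S(\Pi_R)$. By (4), feasibility of $\Theta$ gives $x^HL_S(\Theta)x\le(16c+4)p$.

Round the blocks of $\Theta$ to a fixed finite $\sqrt\lambda$-net of projectors in operator norm, obtaining $\tilde\Theta$. The number of possible results is at most a constant times $(K2^n)^p$. For large $N$, this is at most $e^{c_1p}$.

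Each of $\lambda I+\Theta$ and $\lambda I+\tilde\Theta$ is at most three times the other. The same therefore holds for $L_S(\Theta)$ and $L_S(\tilde\Theta)$. In particular, $x$ lies in the ellipsoid
$$\{v\in V:\ \|v\|^2+v^HL_S(\tilde\Theta)v\le c_2p\}.$$
For fixed $S$ and $\tilde\Theta$, the density bound and (5) show that this has probability at most
$$e^{(c+c_2)p}\int_Ve^{-v^H(I+L_S(\tilde\Theta))v}\,dv\le\exp\big(c_3p-\Lambda\,\Delta_S(\Pi\,|\,\tilde\Theta)\big).$$
Take a union bound over all $\tilde\Theta$ and all $2^p$ sets $S$, and then undo the rounding. W.h.p., every fitted projector satisfies $\Delta_S(\Pi\,|\,\Theta)\le c_4p/\Lambda$. Since $\Psi_S(\Theta)\le\Psi_S(\Pi_R)$, Lemma 1 now gives
$$\Delta_S(\Theta\,|\,\Pi_R)\le\Delta_S(\Pi_R\,|\,\Theta)\le c_4p/\Lambda+\kappa p/2 .$$

By the monotonicity of (5),
$$\Psi_{\tilde S}(\Pi_R+J)-\Psi_{\tilde S}(\Theta+J)\le\Delta_{\tilde S}(\Pi_R\,|\,\Theta+J)\le\Delta_S(\Pi_R\,|\,\Theta).$$
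The same holds with $\Theta$ and $\Pi_R$ exchanged. Both commute with $J$, and commuting projectors satisfy $G\vee J\preceq G+J\preceq2(G\vee J)$. Replacing sums by joins thus costs at most $p\log2/\Lambda$. Both claims follow once $(c_4+\log2)/\Lambda\le\kappa/2$. ∎

We call $(\alpha,R,\lambda)$ *admissible* if it satisfies the hypotheses of Lemma 2 and $2\lambda^{\alpha/2}\le\alpha$. Decreasing $\lambda$ preserves admissibility.

## Appendix C: Proof of Proposition 1

**Lemma 3.** *Let $Z_1,\dots,Z_k$ be diagonal contractions whose entries are mean-zero functions of independent fair bits. Suppose that the entries at each position depend on at most $M$ bits in total, and that each bit affects at most $M$ positions. Let $A_1,\dots,A_{k-1}$ be deterministic contractions with entries of modulus at most $\mu$. Let $a,b$ be deterministic vectors with $\|a\|,\|b\|\le1$ and $\|a\|_\infty\le\mu$. Then*
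$$X=a^HZ_1A_1Z_2\cdots A_{k-1}Z_kb$$
*satisfies $\|X\|_{L^2}\le C(k,M)\,\mu$.*

*Proof.* We induct on $k$. Implied constants depend only on $k$ and $M$. Write $X=l_iZ_ir_i$, where $l_i$ is the row vector to the left of $Z_i$ and $r_i$ is the column vector to its right. Then $\|r_i\|\le1$. Each entry of $l_i$ has $L^2$ norm $O(\mu)$, by assumption for $i=1$ and by induction for $i>1$.

All these entries are polynomials of degree at most $kM$ in the bits. By Bonami's inequality [19], their $L^4$ norms are at most a constant times their $L^2$ norms.

Let primes denote values after resampling a set of bits that affects only the positions in a set $I$. Telescoping gives $X-X'=\sum_il_i(Z_i-Z_i')r_i'$. By Hölder's inequality,
$$\|X-X'\|_{L^2}\lesssim\mu\sum_i\sum_{\zeta\in I}\|r_i(\zeta)\|_{L^2}.\tag{10}$$
Apply this to one bit at a time. The Efron–Stein inequality [18] yields $\operatorname{Var}X\lesssim\mu^2\sum_i\mathbb E\|r_i\|^2\lesssim\mu^2$.

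If $k=1$, then $\mathbb EX=0$. Otherwise, for each position $\xi$, resample the bits on which that position depends. This affects a set $I(\xi)$ of at most $M^2$ positions, and each position lies in at most $M^2$ of these sets. The resampled value $r_1'(\xi)$ is independent of $Z_1(\xi)$, so
$$\mathbb EX=\sum_\xi\bar a_\xi\,\mathbb E\big[Z_1(\xi)\big(r_1(\xi)-r_1'(\xi)\big)\big].$$
The quantity $r_1(\xi)$ has the same form as $X$, with $k-1$ random factors and a row of $A_1$ in place of $a^H$. Applying (10) to it, and then Cauchy–Schwarz, gives
$$|\mathbb EX|\lesssim\mu\sum_{i\ge2}\sum_\xi|a_\xi|\sum_{\zeta\in I(\xi)}\|r_i(\zeta)\|_{L^2}\lesssim\mu.\qquad∎$$

*Proof of Proposition 1.* It suffices to find $M'$ with the following property for all large $N$. For each $G$ and each description of $S$, some description of a $[0,1]$-valued rule $g'$ of size $M'$ satisfies
$$\mathbb E\|g_S-g'\|_1\le\gamma p/2.\tag{11}$$
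Indeed, one bit changes $\|g_S-g'\|_1$ by $O(1)$. McDiarmid's inequality then covers all $O(p^M)$ descriptions of $S$ at once.

Suppose no such $M'$ exists. Then there is a sequence of examples $(N,G,S)$, with $N\to\infty$, whose $k$th member admits no rule of size $k$ satisfying (11).

Fix a free ultrafilter. Consider uniformly bounded sequences of random $p\times p$ matrices, with trace $\tau=\lim p^{-1}\mathbb E\operatorname{tr}$ along the ultrafilter. Modulo sequences with $\tau(a^Ha)=0$, they form a tracial von Neumann algebra. We use three standard facts about such algebras [20]:

- The $L^2$ projection onto a von Neumann subalgebra is a conditional expectation and contracts the operator norm.
- Every element of the von Neumann algebra generated by a unital $*$-algebra is a norm-bounded $L^2$ limit of elements of that $*$-algebra.
- Multiplication is $L^2$ continuous on norm-bounded sets.

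A *modulation* is multiplication of the image by a character, whose frequency may vary along the sequence. Define three von Neumann subalgebras:

- $\mathcal K$ is generated by modulations and fixed pixel shifts.
- $\mathcal A$ is generated by fixed pixel shifts and deterministic matrices diagonal in the pixel basis.
- $\mathcal B$ is generated by modulations and Fourier multipliers given by bounded rules of bounded size.

The symbol of a shift is a uniform limit of rules, so $\mathcal K\subseteq\mathcal A\cap\mathcal B$. Indicators of dyadic squares are $L^2$ limits of trigonometric polynomials, and conjugation by a modulation translates them. Hence every rule that ignores the bits belongs to $\mathcal K$. Also $D_S\in\mathcal B$, and $G\in\mathcal A$ because it couples only pixels at bounded distance.

*Elements of $\mathcal A$ orthogonal to $\mathcal K$.* Let $m$ be deterministic and diagonal in the pixel basis. Subtract its conditional expectation onto the algebra generated by modulations. The remainder $m^\circ$ is again represented by bounded deterministic diagonal matrices. It is orthogonal to every modulation times a shift, and hence to $\mathcal K$.

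Testing against the modulation at its largest Fourier coefficient shows that all entries of $Fm^\circ F^H$ tend uniformly to zero along the ultrafilter. Finite sums of diagonal matrices times shifts form a $*$-algebra generating $\mathcal A$. Thus every element of $\mathcal A$ orthogonal to $\mathcal K$ is a bounded $L^2$ limit of deterministic sequences whose entries in the Fourier basis tend uniformly to zero.

*Elements of $\mathcal B$ orthogonal to $\mathcal K$.* Finite sums of rules times modulations form a $*$-algebra generating $\mathcal B$. The average of a rule over the bits belongs to $\mathcal K$, and the remainder is orthogonal to every deterministic sequence. Thus every element of $\mathcal B$ orthogonal to $\mathcal K$ is a bounded $L^2$ limit of sums of mean-zero rules times modulations.

*Products.* Split each factor of a product into its $\mathcal K$ part and its orthogonal part, absorb the former into a neighbor, and induct on the length. This shows that the algebra generated by $\mathcal A$ and $\mathcal B$ is spanned by $\mathcal B$ and by the words
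$$b_0a_1b_1\cdots a_kb_k,\qquad k\ge1,\quad a_i\in\mathcal A,\quad b_i\in\mathcal B,$$
in which $a_1,\dots,a_k$ and $b_1,\dots,b_{k-1}$ are orthogonal to $\mathcal K$.

Each such word has zero diagonal in the Fourier basis. To see this, use the approximations above, expand the sums, and absorb the inner modulations into the $a_i$. Every entry of $a_1b_1\cdots b_{k-1}a_k$ then tends to zero in $L^2$, uniformly. For $k=1$ this was shown above, and for $k\ge2$ it is Lemma 3. The outer factors are diagonal matrices times permutations in the Fourier basis, so they preserve this property.

Now $C_S(G)$ is a norm limit of polynomials in $G$ and $D_S$, and taking the diagonal is an $L^2$ contraction. The diagonal of a rule times a modulation is either that rule or zero. Hence $v_S$ is an $L^2$ limit of sequences of rules, each sequence having bounded size. After clipping these rules to $[0,1]$, (6) gives the same conclusion for $g_S$. So rules of one fixed size satisfy (11) for infinitely many of the examples, a contradiction. ∎

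## Appendix D: The Sampling Step

**Lemma 4.** *Let $(\alpha,R,\lambda)$ be admissible, let $J$ be independent of the bits, and put $G=\Pi_R\vee J$. Then w.h.p., for every initial rule $S_0$ of size $M_0$ and every $e$ with $\|e\|^2\le\lambda p$,*
$$|S_T\setminus S_0|\le\operatorname{rank}G-\Psi_{S_0}(G)+10\alpha p,\qquad\operatorname{tr}C_{S_T}(G)\le5\alpha p .$$

*Proof.* Write $f(S)=\Psi_S(G)$, and put
$$\Phi(S)=\sum_\xi g_S(\xi),\qquad\Gamma_S(U)=\sum_{\xi\in U}\big(g_S(\xi)-1+\alpha\big).$$
Let $\Gamma_S^*\ge0$ be the maximum of $\Gamma_S(U)$ over all sets $U$. Both $\Phi(S)\in[0,p]$ and $\Gamma^*_S$ decrease with $S$.

Fix $S$ and $U$. Let $X$ contain each frequency independently with probability $\rho$, and put $S^+=S\cup(U\cap X)$. Since the gains decrease with the set,
$$\sum_{\xi\in U\cap X}g_{S\cup((U\cap X)\setminus\{\xi\})}(\xi)\le f(S^+)-f(S)\le\sum_{\xi\in U\cap X}g_S(\xi).$$
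Each summand on the left is independent of whether $\xi\in X$, and it is at least $g_{S^+}(\xi)$. Define
$$h(S,U,X)=f(S^+)-f(S)-(1-\alpha)|U\cap X|.$$
Take expectations, and apply McDiarmid's inequality to $h$ and to $\Phi(S^+)$. This gives
$$\rho\big(\Gamma_S(U)-\Phi(S)+\Phi(S^+)\big)-o(p)\le h(S,U,X)\le\rho\,\Gamma_S(U)+o(p).\tag{12}$$
The sets $Q_t$ and $B_t$ use fresh bits. So w.h.p. (12) holds for $X=Q_t$ and $X=B_t$, for all rules $S,U$ of size $M_t'$, in every round.

Put $\delta_t=\Phi(S_t)-\Phi(S_{t+1})$. Let $g'$ be the rule that Proposition 1 provides for $S_t$. The set $U^*=\{g'>1-\alpha\}$ is a candidate in (2), and $\Gamma_{S_t}(U^*)\ge\Gamma^*_{S_t}-\alpha^3p$. By (9),
$$h(S_t,U_t,Q_t)\ge h(S_t,U^*,Q_t)-2\alpha^7p .$$
Using both sides of (12) with $\rho=\alpha^4$, we obtain
$$\Gamma_{S_t}(U_t)\ge\Gamma^*_{S_t}-\delta_t-3\alpha^3p-o(p).$$
The lower bound in (12), with $X=B_t$, then gives
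$$f(S_{t+1})-f(S_t)-(1-\alpha)|U_t\cap B_t|\ge\alpha\big(\Gamma^*_{S_t}-2\delta_t-3\alpha^3p\big)-o(p).$$
Sum over the $\alpha^{-3}$ rounds, using $\sum_t\delta_t\le p$:
$$(1-\alpha)\sum_t|U_t\cap B_t|+\alpha^{-2}\,\Gamma^*_{S_T}\le\operatorname{rank}G-f(S_0)+6\alpha p.\tag{13}$$
The right side is at most $7p/4$, so dividing it by $1-\alpha$ adds at most $2\alpha p$. The probes contain at most $\alpha p+o(p)$ frequencies in total. This proves the first claim.

By (13), $\Gamma^*_{S_T}\le2\alpha^2p$. Hence at most $4\alpha p$ frequencies have $g_{S_T}\ge1-\alpha/2$. Every other frequency has $v_{S_T}\le2\lambda^{\alpha/2}\le\alpha$, by (6) or because it has been sampled. Summing $v_{S_T}$ proves the second claim. ∎

## Appendix E: Proofs of Theorem 1 and Corollary 1

Choose the parameters in the following order.

1. Take an admissible $(\alpha_1,R_1,\lambda_1)$ with $24\alpha_1\le\varepsilon$ and $41c\alpha_1\le\varepsilon/16$.
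2. Take $r$ with $164c\ell/(r\lambda_1^4)\le\varepsilon/16$.
3. Take $\alpha_2\le\alpha_1/11$ sufficiently small in terms of these choices, as specified below.
4. Take $R_2,\lambda_2$ so that $(\alpha_2,R_2,\lambda_2)$ is admissible, and then take $\lambda_3$. Choose $\lambda_2$ and $\lambda_3$ small enough that
$$\log(\lambda_i/\lambda_{i+1})\ge(1-\alpha_i)\log(1+1/\lambda_{i+1}),\qquad i=1,2.\tag{14}$$
5. Take $\sigma=\min\{\sqrt{\lambda_3},\ \lambda_1\sqrt\varepsilon/4\}$.

All statements below hold w.h.p., simultaneously for all permitted $e$.

*Number of samples.* Lemmas 1 and 4 give $|S'|\le d+11\alpha_1p$. By monotonicity, eigenvalue interlacing and Lemma 4,
$$\operatorname{tr}C^{\lambda_1}_S(\Pi)\le\operatorname{tr}C^{\lambda_1}_{S'}(\Pi)\le\operatorname{tr}C^{\lambda_1}_{S'}(\Pi_{R_1})\le5\alpha_1p.\tag{15}$$
Thus at most $10\alpha_1p$ eigenvalues of $\Pi D_{S'}\Pi$ on $V$ lie below $\lambda_1$. With (14), this gives $\Psi^{\lambda_2}_{S'}(\Pi)\ge d-11\alpha_1p$.

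Put $\bar\Pi=\Pi_{R_2}$, $\bar d=\operatorname{rank}\bar\Pi$ and $G_i=\bar\Pi\vee J_i$. Then $G_1\succeq\Pi$ and $\operatorname{rank}G_1\le d+(\alpha_1+\alpha_2)p$. By Lemma 4, the second pass adds at most $(12\alpha_1+11\alpha_2)p$ samples. Hence $|S|\le d+24\alpha_1p\le d+\varepsilon p$.

*Recovery of the subspace.* Lemma 4 gives $\operatorname{tr}C^{\lambda_2}_S(G_1)\le5\alpha_2p$. We first extend this bound to the other colors.

Condition on the bits. For a fixed set $S$, the mean of $\operatorname{tr}C^{\lambda_2}_S(G_i)$ over the coloring does not depend on $i$. Recoloring one tile changes this positive contraction by a matrix of rank at most $3R_2^2$, and so changes its trace by $O(1)$. The output $S$ is one of polynomially many rules. McDiarmid's inequality therefore gives $\operatorname{tr}C^{\lambda_2}_S(G_i)\le6\alpha_2p$ for every $i$. It follows that
$$G_iD_SG_i\succeq\lambda_2(G_i-E_i)\tag{16}$$
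for projectors $E_i\preceq G_i$ of rank at most $12\alpha_2p$.

Let $\Theta$ be the final fit. Put $\Theta_i=J_i\Theta$, which is a projector, and
$$X_i=\operatorname{tr}\big(\Theta_i(I-\bar\Pi)\big),\qquad H_i=\bar\Pi+\Theta_i,\qquad a=\lambda_2/\lambda_3 .$$
We have $(I+a\bar\Pi)^{-1}\succeq I-\bar\Pi$, and $1+as\ge a^s$ for $s\in[0,1]$. Hence
$$\det(I+aH_i)\ge a^{\bar d}\det\big(I+a\Theta_i(I-\bar\Pi)\Theta_i\big)\ge a^{\bar d+X_i}.$$
The range of $H_i$ lies in that of $G_i$, so (16) gives
$$H_i^{1/2}D_SH_i^{1/2}\succeq\lambda_2\big(H_i-H_i^{1/2}E_iH_i^{1/2}\big)\succeq0 .$$
The subtracted term has rank at most $12\alpha_2p$ and norm at most $2$. It lowers $\log\det(I+aH_i)$ by at most $12\alpha_2p\log(1+2a)$, and $2a\le1/\lambda_3$. Using (14) and $\bar d+X_i\le p$, and then (8), we get
$$\bar d+X_i-13\alpha_2p\le\Psi^{\lambda_3}_S(H_i)\le\Psi^{\lambda_3}_S(\bar\Pi+\Theta)\le\min\{\bar d,\operatorname{rank}\Theta\}+\alpha_2p .$$
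So each $X_i$, and also $\bar d-\operatorname{rank}\Theta$, is at most $14\alpha_2p$. There are $1/\alpha_1$ colors, and therefore
$$\|\Theta-\bar\Pi\|_F^2=\bar d-\operatorname{rank}\Theta+2\sum_iX_i\le42(\alpha_2/\alpha_1)p .$$
With Lemma 1, this gives $\|\Theta-\Pi\|_F^2\le\omega p$, where $\omega=86\alpha_2/\alpha_1$. We require $\omega\le\varepsilon$.

*Recovery of the image.* From here on, $L_S$ and $C_S$ use $\lambda_1$. Let $H=\mathcal E_r(\Theta)$, $H_0=\mathcal E_r(\Pi)$ and $w=L_S(\Pi)x$. We have $x-\Pi w=C_S(\Pi)x$ and the resolvent identity
$$HL_S(H)-\Pi L_S(\Pi)=\big(I-HL_S(H)\big)(H-\Pi)L_S(\Pi).$$
Since $0\preceq H\preceq I$, these give
$$\|\hat x-x\|\le\frac{\|e\|}{\lambda_1}+\|C_S(\Pi)x\|+\frac2{\lambda_1}\|(H_0-\Pi)w\|+\frac2{\lambda_1}\|(H-H_0)w\|.\tag{17}$$
We show that each term is at most $\sqrt{\varepsilon p}/4$. For the first, this is the choice of $\sigma$.

Given the bits, apply (7) with $t=\sqrt p$ to each of the polynomially many possible sets $S$. By (15), $\|C_S(\Pi)x\|^2\le41c\alpha_1p$, which handles the second term.

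The matrix $H_0$ is the closest matrix to $\Pi$ in Frobenius norm that is block diagonal on the $r$-tiling. Lemma 1 thus gives $\|H_0-\Pi\|_F^2\le5\ell p/r$. By (7), $\|(H_0-\Pi)w\|^2\le41c\ell p/(r\lambda_1^2)$, which handles the third term.

Finally, $\|H-H_0\|_F^2\le\omega p$ and $\|H-H_0\|\le1$. The blocks of $H-H_0$ with norm above $\omega^{1/4}$ therefore cover at most $\theta p$ pixels, where $\theta=r^2\sqrt\omega$. For $\theta\le1$, there are at most $(e/\theta)^{\theta p}$ pixel sets of at most this size, with $e$ here denoting Euler's number. Apply (7) to the restriction of $w$ to each of them, for each possible $S$. This gives
$$\|(H-H_0)w\|^2\le\lambda_1^{-2}\Big(16c\sqrt\omega+8c\theta\big(2+\log(1/\theta)\big)+o(1)\Big)p .$$
Since $r$ and $\lambda_1$ were fixed before $\alpha_2$, a small enough $\alpha_2$ handles the last term of (17). This proves Theorem 1. ∎

*Proof of Corollary 1.* An $(\ell,K)$-model is also a $(k,k)$-model for $k\ge\max\{\ell,K\}$. To see this, extend each transform by the identity on the new pixels, add those coordinates to the supports, and repeat transforms as needed. A $c$-regular law is $k$-regular for $k\ge c$. Now run Algorithm A with $\ell=K=c=1/\varepsilon=k$, where $k=k(N)\to\infty$ so slowly that the failure probability in Theorem 1 is at most $1/k$. ∎

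## Appendix F: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Condition on the internal randomness. Each measurement, and the decision to stop, depends only on earlier outcomes. By induction, the posterior law of $x$ is a translate of the standard Gaussian law on the subspace of $V$ annihilated by the measurements taken. That subspace has dimension at least $d-m$, and its dimension equals the conditional minimum mean squared error. ∎

*Proof of Theorem 3.* The cosets of $(N/q)\mathbb Z_N^2$ split k-space into $p/q^2$ copies of the affine plane $\mathbb F_q^2$. For each of the $q+1$ directions $a$ of this plane, let $V_a$ consist of the images supported on $\{j:a\cdot j\equiv0\bmod q\}$. This is a $(1,1)$-model of dimension $p/q$. Its Fourier transforms are exactly the arrays that are constant on every line of direction $a$.

By the theorem of Jamison and of Brouwer and Schrijver [21], [22], a set meeting every line of $\mathbb F_q^2$ has at least $2q-1$ points. Hence at least $p/q^2-|S|/(2q-1)$ of the planes contain a line missed by $S$. For some fixed direction $a$, the expected number of missed lines is therefore at least the bound in the theorem.

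The indicators of those lines are the spectra of mutually orthogonal images in $V_a\cap\ker F_S$. Each contributes $1$ to the minimum mean squared error. ∎
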